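# The Exact Computational Exponent of Parallel Short-Read Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decoder for DNA storage typically starts by clustering $n$ noisy reads of length $\beta\log n$, drawn from $\Theta(n)$ unknown source sequences. We determine how much parallel computation this takes. For every memoryless source and channel, and every statistically recoverable cluster size, we give a single-letter exponent $\kappa$. With $n^{\kappa+\delta}$ processors, almost all clusters of that size are recovered in a constant number of rounds. With $n^{\kappa-\delta}$ processors and $o(\log n/\log\log n)$ rounds, almost none are. The converse uses no complexity assumption. It shows that exhaustive search over source sequences is optimal at the statistical threshold, and that a fixed polynomial budget can force reads that are longer by an arbitrarily large factor. A limiting form of the formula holds for channels with insertions and deletions.

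## I. Introduction

We study the computational cost of clustering short reads. There are $m$ hidden random sequences, and each of $n$ reads is a noisy copy of one of them, chosen at random. The task is to group the reads by origin. This is the usual first step of decoding in DNA storage [2], where $n$ can reach billions and the work must be done in parallel [3].

Chachamovitz and Weinberger [1] initiated the analysis of the statistically optimal rule for reads of length $\ell=\beta\log n$, and bounded its error exponent for constant $m$. They suggested that practical algorithms should come close to that rule whenever it succeeds. They left open the regime $m=\Theta(n)$, approximate clustering, synchronization errors, and the comparison with practical algorithms. We treat these together by asking which clusters can be recovered quickly with $n^c$ processors.

Three lines of work are related. On the statistical side, Wang and Hu [4] found the recovery threshold for matching a fixed number of shuffled databases, and lower bounded the cost of some specific decoders. For Gaussian mixtures, low-degree bounds give evidence of a gap between statistical and computational limits [5], [6].

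For a single correlated pair hidden among random strings (the light bulb problem), Dubiner [7] characterized the best bucketing schemes; see also [8], [9]. His converse, like the lower bounds for locality-sensitive hashing [10], assumes that the algorithm has this particular form.

Finally, Rossman [11] developed a method for average-case lower bounds against all small-depth circuits. It determines the exponent of subgraph isomorphism up to an additive constant [12], [13]. Small-depth lower bounds have recently been obtained for $k$-XOR, $k$-SUM and orthogonal vectors as well [14]–[16]. These problems have exact constraints. For noisy reads the exponent often lies between $1$ and $2$, and determining it requires measuring the cost of the noise itself.

Our main result (Theorem 2) is the exact exponent, for every memoryless channel, in the shared-memory model of parallel computation. The main new step is in the converse. Rossman's method locates a gate at which two parts of a cluster first meet. We treat the identity of that gate as an auxiliary random variable, and single-letterize. The resulting bound is attained by bucketing tuples of reads. We then evaluate the exponent in its extreme regimes (Corollary 3) and extend it to insertions and deletions (Theorem 4).

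Section II formulates the problem and Section III states the results. Section IV proves the computational converse, and Section V concludes. The other proofs are in the appendices.

## II. Problem Formulation

### A. Notation Conventions

Logarithms are natural, $[k]=\{1,\dots,k\}$, and $a\vee b=\max\{a,b\}$. For an indexed family, $y_S=(y_j)_{j\in S}$. The $i$th letter of a string $y$ is $y(i)$. Single-letter random variables are set in sans serif. Asymptotic notation refers to $n\to\infty$.

### B. System Model

We use the model of [1]. Fix finite alphabets $\mathcal X,\mathcal Y$, a distribution $P_X$ and a channel $W$. There are $m$ independent source sequences with law $P_X^{\otimes\ell}$. Each of the $n$ reads independently chooses a uniformly random source sequence and passes it through $W^{\otimes\ell}$. We assume
$$\ell/\log n\to\beta\in(0,\infty),\qquad n/m\to\lambda\in(0,\infty).$$
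A *cluster* is the set of all reads of one source sequence. The fraction of reads in clusters of size $k$ tends to $\pi_k=e^{-\lambda}\lambda^{k-1}/(k-1)!$.

A clusterer outputs a pointer $\psi_j\in[n]$ for each read $j$. Its groups are the connected components of the graph with edges $\{j,\psi_j\}$. A cluster of size at least two is *recovered* if it is one of these groups. It is *linked* if one of its reads points to another of its reads. We prove achievability for recovery, and converses for the weaker goal of linking.

The *accuracy* of a clusterer is the expected fraction of reads in recovered clusters. Singletons are not counted, since the trivial rule $\psi_j=j$ gets all of them right.

### C. Parallel Clustering Rules

We use the concurrent-read concurrent-write parallel random access machine. Processors run a common program in synchronous rounds and share a memory. Words and addresses have $O(\log n)$ bits. Each processor knows its identifier and has $O(1)$ registers. In one round it may read, write, branch, draw a random word, or perform a word operation. In a write conflict the smallest identifier wins.

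We allow any finite set of word operations whose output bits have Boolean formulas of size $\operatorname{polylog}n$. This covers arithmetic, comparisons, shifts and bitwise operations, which we assume are available.

For $c\ge1$, an *$n^c$-clusterer* has at most $n^c$ processors and runs for $o(\log n/\log\log n)$ rounds. Its memory initially holds the reads and up to $n^c$ words of precomputed tables. The tables may be random, but are independent of the data. All other cells are zero. Arbitrary group labels can be turned into pointers in $O(1)$ rounds, so the output format is no restriction.

## III. The Cost of Clustering

Let $\mathsf X\sim P_X$, and let $\mathsf Y_1,\mathsf Y_2,\dots$ be conditionally independent outputs of $W$ with input $\mathsf X$. Put $H_t=H(\mathsf Y_{[t]})$, $I_t=I(\mathsf X;\mathsf Y_{[t]})$, and
$$\Delta_t:=t-\beta(tH_1-H_t)=t(1-\beta I_1)+\beta I_t. \tag{1}$$
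About $n^{\Delta_t}$ tuples of $t$ unrelated reads look like a cluster by chance. The sequence $\Delta_t$ is concave, with $\Delta_0=0$ and $\Delta_1=1$.

We assume that $\Delta_t\ne1$ for all $t\geq 2$, which excludes countably many $\beta$, and set
$$k^*:=\min\{t\ge2:\Delta_t<1\}.$$
Thus $\Delta_t>1$ for $2\le t<k^*$. Also, $k^*$ is finite exactly when $\beta I_1>1$.

### A. A Single-Letter Exponent

**Definition 1.** For $T_1,T_2\subseteq[k]$, write $T=T_1\cup T_2$ and $C=T_1\cap T_2$. For a finite-valued $\mathsf U$ jointly distributed with $\mathsf Y_T$, let
$$\Theta(T_1,T_2,\mathsf U):=\max\left\{\begin{array}{l}\Delta_{|T_1|}+\beta I(\mathsf U;\mathsf Y_T\mid \mathsf Y_{T_1}),\\ \Delta_{|T_2|}+\beta I(\mathsf U;\mathsf Y_T\mid \mathsf Y_{T_2}),\\ \Delta_{|T|}+\beta I(\mathsf Y_{T_1};\mathsf Y_{T_2}\mid \mathsf U,\mathsf Y_C)\end{array}\right\}. \tag{2}$$
The pair $(T_1,T_2)$ *crosses* $t$ if $|T_1|\vee|T_2|\le t<|T|$. For $k\ge k^*$, define
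$$\kappa_k:=\max_{1\le t<k^*}\ \min_{(T_1,T_2)\text{ crosses }t}\ \inf_{\mathsf U}\ \Theta(T_1,T_2,\mathsf U). \tag{3}$$

The numbers $\kappa_k$ are at least $1$. They are nonincreasing in $k$, and constant for $k\ge2k^*-2$.

**Theorem 2.** *Fix $k\ge2$ and $c\geq1$.*

*(a) If $k<k^*$, then every clusterer, regardless of its cost, links $o(n)$ clusters of size $k$ in expectation.*

*(b) If $k\ge k^*$ and $c<\kappa_k$, then every $n^c$-clusterer links $o(n)$ clusters of size $k$ in expectation.*

*(c) If $k\ge k^*$ and $c>\kappa_k$, then there is an $n^c$-clusterer with $O(1)$ rounds for which the expected number of reads in unrecovered clusters of size at least $k$ is $o(n)$.*

*Consequently, the best limiting accuracy is $\sum_{k\ge k^*}\pi_k$ without a computational constraint. For $n^c$-clusterers, with $c$ different from every $\kappa_k$, it is*
$$\sum_{k\ge k^*:\ \kappa_k<c}\pi_k .$$

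Part (b) is proved in Section IV, part (c) in Appendix A, and part (a) in Appendix B.

*Discussion.* Part (a) is the counterpart in our model of the statistical converse in [4]. The main content of the theorem is in (b) and (c).

Formula (3) describes an algorithm that builds lists of ever larger tuples of reads, by merging two lists through buckets indexed by $\mathsf U$. The first two terms in (2) count the insertions of tuples into buckets. The third counts the pairs that meet in a bucket. A constant $\mathsf U$ corresponds to comparing all compatible pairs, and $\mathsf U=\mathsf X$ to trying every plausible source sequence. The three information terms are those of the *region of tension* of Prabhakaran and Prabhakaran [17], which was introduced to study secure two-party sampling.

The algorithm in (c) can be run sequentially in time $n^{c+o(1)}$. By Lemma 8 and the proof of (b), the same exponents also govern the number of wires in AND/OR/NOT circuits of depth $o(\log n/\log\log n)$.

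The converse does not cover general sequential algorithms, or distributed models with unlimited local computation per round. In particular, fast matrix multiplication beats bucketing for a weakly correlated pair [18], [19].

*Proof outline.* We plant one cluster among independent reads, and record for each gate the set of planted reads on which it depends. These sets grow by unions, so some gate merges a pair $(T_1,T_2)$ that crosses $t$. This part follows [11].

The switching lemma shows that a given gate is sensitive to very few tuples, even after part of the tuple is fixed. Hence the identity of the merging gate reveals a large amount of information about both parts. On the other hand, its entropy is at most the logarithm of the circuit size. Comparing the two gives three inequalities, which single-letterize to (2).

### B. Behavior of the Exponent

Let $\Delta_{\max}=\max_{t\geq1}\Delta_t$, and define the hypercontractivity parameter $\rho\in[0,1]$ by
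$$1+\rho:=\sup_{\mathsf U:\ I(\mathsf U;\mathsf Y_1,\mathsf Y_2)>0}\frac{I(\mathsf U;\mathsf Y_1)+I(\mathsf U;\mathsf Y_2)}{I(\mathsf U;\mathsf Y_1,\mathsf Y_2)}.$$

**Corollary 3.** *Let $\beta I_1>1$. The following hold uniformly in $k\ge k^*$.*

*(i) $\tfrac12\Delta_{\max}\le\kappa_k\le1+\min\{\Delta_{\max},\ \beta H(\mathsf X\mid\mathsf Y_1)\}$.*

*(ii) If the rows of $W$ are distinct, then $\kappa_k\to H(\mathsf X)/I_1$ as $\beta\downarrow1/I_1$.*

*(iii) $\kappa_k\ge2/(1+\rho)$ for every $\beta$, and $\kappa_k\to2/(1+\rho)$ as $\beta\to\infty$.*

*(iv) Let $P_X$ be uniform on $q$ letters and $W(y\mid x)=\varepsilon\mathbb 1\{y=x\}+(1-\varepsilon)/q$. Then $\kappa_k\le c$ implies*
$$\beta\ge\frac{4}{5cq^2\varepsilon^4}.$$
*For this channel, $k^*<\infty$ as soon as $\beta>2/\varepsilon^2$.*

The proof is in Appendix B. At the statistical threshold there are about $n^{H(\mathsf X)/I_1}$ typical source sequences. Part (ii) therefore says that, in this model, trying all of them is optimal there.

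Part (iv) gives a negative answer, for fast parallel algorithms, to the expectation expressed in [1]. Without a computational constraint, reads of length $O(\varepsilon^{-2}\log n)$ give accuracy close to $1$ at large coverage $\lambda$. With any fixed polynomial number of processors, the accuracy is $0$ at every fixed coverage until the length is $\Omega(\varepsilon^{-4}\log n)$.

### C. Insertions and Deletions

Now let $W$ replace each source letter, independently, by a word over $\mathcal Y$ of length between $0$ and a constant $a\geq1$. A read is the concatenation of these words.

For an integer $L$, the *marked channel* also reveals the output boundary after every $L$ source letters. It is memoryless over blocks of $L$ letters, with length parameter $\beta/L$. Denote its quantities (1) and (3) by $\Delta_t^{(L)}$ and $\kappa_k^{(L)}$. To avoid a short last block, assume that every fixed $L$ divides $\ell$ for large $n$.

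**Theorem 4.** *The limits $\Delta_t:=\lim_L\Delta_t^{(L)}$ exist. Suppose that $\Delta_t\neq1$ for $t\ge2$, and define $k^*$ as before. Then $\kappa_k:=\lim_L\kappa_k^{(L)}$ exists for every $k\ge k^*$, and Theorem 2 holds for the unmarked channel with these values.*

The proof is in Appendix C.

### D. Illustrative Examples

For a uniform binary source and a binary symmetric channel with crossover probability $p$, we have $\rho=(1-2p)^2$. This is the information form [20] of the hypercontractive inequality on the cube. For the channels plotted in [1], Corollary 3 gives the following values.

| $p$ | Threshold $1/I_1$ for $\beta$ | $\kappa_k$ as $\beta\downarrow1/I_1$ | $\kappa_k$ as $\beta\to\infty$ |
|---|---|---|---|
| 0.05 | 2.02 | 1.40 | 1.10 |
| 0.10 | 2.72 | 1.88 | 1.22 |
| 0.20 | 5.19 | 3.60 | 1.47 |

So a nearly linear number of processors is insufficient for every $\beta$.

For $k=2$, the model of Section IV-A is the light bulb problem in dimension $O(\log n)$. Our proof shows that a circuit of depth $o(\log n/\log\log n)$ needs $n^{2/(1+\rho)-o(1)}$ wires to find the pair with constant probability. Thus Dubiner's exponent [7] is a lower bound for all such circuits, whether or not they use buckets.

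## IV. Proof of Theorem 2(b)

Choose $\delta>0$ such that $c+4\delta<\kappa_k$, and $\delta<\Delta_s-1$ for all $2\le s<k^*$. Suppose that, for infinitely many $n$, some $n^c$-clusterer links $\Omega(n)$ clusters of size $k$ in expectation. By Lemma 8 (Appendix D) and averaging, so does a deterministic circuit with $n^{c+\delta}$ wires and depth $o(\log n/\log\log n)$.

### A. Reduction to One Hidden Cluster

Choose $K$ uniformly among the clusters of size $k$. It is linked with probability $\Omega(1)$. Let $\mathcal N$ be the union of $K$ and all singleton clusters. By the bounded differences inequality, $N:=|\mathcal N|\ge ne^{-\lambda}/2$ with probability $1-o(1)$.

Condition on $\mathcal N$, and on the partition and values of the reads outside it. By symmetry, $K$ is then a uniform $k$-subset of $\mathcal N$. Fix a conditioning with $N\ge ne^{-\lambda}/2$ under which $K$ is linked with probability $\Omega(1)$, and hard-wire the outside reads.

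Up to total variation $o(1)$, the remaining input is generated from three independent objects:

- independent reads $Z=(Z_1,\dots,Z_N)$ with law $P_Y^{\otimes\ell}$, where $P_Y$ is the law of $\mathsf Y_1$;
- independent uniform positions $J_1,\dots,J_k\in[N]$;
- $k$ reads $Y_1,\dots,Y_k$ of one fresh source sequence.

Put $V_j=(J_j,Y_j)$. Let $Z[V_S]$ be $Z$ with entry $J_j$ overwritten by $Y_j$ for each $j\in S$. The input is $Z[V_{[k]}]$. Let $\nu$ denote the law of a single $V_j$.

With probability $1-o(1)$ the positions are distinct and
$$\bigl|\log P(Y_S)+\ell H_{|S|}\bigr|\le\ell^{2/3}\quad\text{for all }S\subseteq[k], \tag{4}$$
where $P(\cdot)$ is the probability mass function of $Y_S$.

Replace every AND and OR gate by a tree of binary gates. Also add a binary tree that concatenates the bits of each output $\psi_i$. We obtain $M\le n^{c+\delta+o(1)}$ *nodes*. Each node is a constant, an input bit, or a function of at most two earlier nodes.

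Although the new graph is deep, the value of each node consists of $O(\log n)$ bits, each computable in polynomial size and depth $o(\log n/\log\log n)$. This is because a new binary gate computes the AND or OR of a subset of the inputs of an old gate.

### B. Nodes Are Sensitive to Few Tuples

Let $v=(v_j)_{j\in F}$ be a tuple of position–value pairs. We say that a function $g$ is *sensitive to $v$ at $z$* if the positions are distinct and, for each $j\in F$, there is $S\subseteq F$ with $g(z[v_{S\cup\{j\}}])\ne g(z[v_S])$. Define
$$\mu_{g,f}(z,v):=\nu^{\otimes f}\{v':\ g\text{ is sensitive to }(v,v')\text{ at }z\}.$$

We use the following form of the switching lemma. A $p$-random restriction leaves each variable free with probability $p$, and fixes the others uniformly. By [21, Theorem 1.1], an AND–OR formula of depth $d+1$ and size $s$ has, after such a restriction, decision tree depth at least $h$ with probability at most $(p\tau)^h$, where
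$$\tau=O\bigl(32^d(1+d^{-1}\log_2s)^d\bigr).$$
A circuit of polynomial size and depth $d$ unfolds into a formula of size $n^{O(d)}$. So for our nodes, $\tau=O(\log n)^d=n^{o(1)}$.

**Lemma 5.** *Fix $f\in[k]$ and $\gamma>0$. For large $n$, every node $g$ and every tuple $v$ of at most $k$ pairs satisfy*
$$\mathbb P\bigl[\mu_{g,f}(Z,v)>N^{-f}n^\delta\bigr]\le n^{-\gamma}.$$

*Proof.* Let $\tilde g(z)=(g(z[v_S]))_S$, with $S$ ranging over the subsets of the indices of $v$. This is a tuple of $b=O(\log n)$ Boolean functions, with the same size and depth bounds. If $g$ is sensitive to $(v,v')$, then $\tilde g$ is sensitive to $v'$.

Let $Z'$ be an independent copy of $Z$. Call $F\subseteq[N]$ *active* if $\tilde g$ is sensitive to $((i,Z'_i))_{i\in F}$ at $Z$. Let $A_j$ be the number of active sets of size $j$. Then
$$\mu_{g,f}(Z,v)\le f!\,N^{-f}\,\mathbb E[A_f\mid Z]. \tag{5}$$

We first bound $\mathbb EA_j$ for fixed $j$. Draw independent copies $Z^0,Z^1$ of $Z$ and a uniform $x\in\{0,1\}^N$, and set $Z_i=Z_i^{x_i}$ and $Z'_i=Z_i^{1-x_i}$. Given $Z^0,Z^1$, each input bit is a constant or a literal of $x$. So the switching lemma applies to the bits of $\tilde g(Z)$, viewed as functions of $x$.

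Free each coordinate independently with probability $p=2^{-j-1}/\tau$, and fix the others according to $x$. Let $\Gamma$ be the number of coordinates on which the restricted tuple depends. A decision tree of depth $h$ involves at most $2^h$ coordinates, so
$$\mathbb E\Gamma^j\le b^j\sum_{h\ge0}2^{jh}(p\tau)^h\le2b^j.$$
If an active set is entirely free, the restricted tuple depends on all of its coordinates. Therefore $p^j\,\mathbb EA_j\le\mathbb E\Gamma^j$, which gives $\mathbb EA_j\le n^{o(1)}$.

A union of active sets is active. Hence $A_f^r\le\sum_{j\le fr}2^{jr}A_j$ for every fixed integer $r$. By (5) and Jensen's inequality,
$$\mathbb E\bigl[(N^f\mu_{g,f}(Z,v))^r\bigr]\le n^{o(1)}.$$
Markov's inequality with $r>\gamma/\delta$ completes the proof. ∎

Let $\mathcal G$ be the event that the positions are distinct, (4) holds, and
$$\mu_{g,f}(Z,V_S)\le N^{-f}n^\delta\quad\text{for all nodes }g,\ S\subseteq[k],\ f\in[k]. \tag{6}$$
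Since $V_{[k]}$ is independent of $Z$, Lemma 5 and a union bound give $\mathbb P[\mathcal G]=1-o(1)$.

### C. Locating a Crossing

Let $R(g)\subseteq[k]$ be the set of $j$ such that $g(Z[V_{S\cup\{j\}}])\ne g(Z[V_S])$ for some $S\subseteq[k]$. The value $g(Z[V_S])$ depends only on $S\cap R(g)$. Thus, on $\mathcal G$, the node $g$ is sensitive to $V_{R(g)}$ at $Z$.

Suppose that the cluster is linked, say $\psi_{J_a}=J_b$ with $a\ne b$. We show that $|R(\psi_{J_a})|\geq k^*$, except on an event of probability $o(1)$.

If $|R(\psi_{J_a})|\le1$, then $\psi_{J_a}(Z[V_{\{j\}}])=J_b$ for some $j$. The input $Z[V_{\{j\}}]$ consists of i.i.d. reads and is independent of all the positions. So this event has probability at most $k^3/N$.

Next, fix $S$ with $2\le s=|S|<k^*$. On (4), the law of $V_S$ has density at most $n^{s-\Delta_s+o(1)}$ with respect to $\nu^{\otimes s}$. By (6), each node satisfies
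$$\mathbb P[R(g)=S,\ \mathcal G]\le n^{-\Delta_s+\delta+o(1)}.$$
The sum of these probabilities over all such $S$ and over the $N$ output nodes is $o(1)$.

Let $t$ attain the maximum in (3). We have shown that, with probability $\Omega(1)$, the event $\mathcal G$ holds and some node has $|R|>t$. Let $G$ be the first such node in a fixed topological order. It is not an input or a constant, since those have $|R|\le1$. The set $R(G)$ is contained in the union of the sets of its predecessors. So $G$ has two predecessors $G_1,G_2$, and $(R(G_1),R(G_2))$ crosses $t$.

There are boundedly many such pairs. Hence there are a fixed pair $(T_1,T_2)$ crossing $t$ and an event $\mathcal E\subseteq\mathcal G$ of probability $\Omega(1)$ on which $R(G_1)=T_1$ and $R(G_2)=T_2$.

### D. The Cost of a Crossing

Put $A=T_1\setminus C$ and $B=T_2\setminus C$. In this subsection, information quantities of the multi-letter variables are computed under $Q=\mathbb P[\,\cdot\mid\mathcal E]$, as in the change-of-measure method of [22]. Note that $D_{\mathrm{KL}}(Q\|\mathbb P)=O(1)$.

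By the chain rule for divergence,
$$H(V_T\mid Z)\ge\mathbb E_Q[-\log P(V_T)]-O(1).$$
The node $G$ takes at most $M$ values. Together with (4), this yields
$$H(V_T\mid Z,G)\ge|T|\log n+\ell H_{|T|}-\log M-o(\ell). \tag{7}$$

Now let $i\in\{1,2\}$, $S\subsetneq T_i$ and $f=|T_i\setminus S|$. Given $(Z,G,V_S)$, the tuple $V_{T_i\setminus S}$ lies in the set measured by $\mu_{G_i,f}(Z,V_S)$. This set has measure at most $N^{-f}n^\delta$. By (4), each possible value of the tuple has $\nu^{\otimes f}$-mass at least $N^{-f}e^{-f\ell H_1-o(\ell)}$. Counting the possible values gives
$$H(V_{T_i\setminus S}\mid V_S,Z,G)\le f\ell H_1+\delta\log n+o(\ell). \tag{8}$$

Let $U=(Z,G,J_T,Y_C)$, and write
$$H(V_T\mid Z,G)=H(V_{T_1}\mid Z,G)+H(V_B\mid V_{T_1},Z,G).$$
We bound the first term by (8) with $S=\emptyset$. We bound the second in two ways:
$$H(V_B\mid V_{T_1},Z,G)\le|B|\log n+H(Y_B\mid Y_A,U),$$
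and, using (8) with $i=2$ and $S=C$,
$$\begin{aligned}H(V_B\mid V_{T_1},Z,G)&=H(V_B\mid V_C,Z,G)-I(V_A;V_B\mid V_C,Z,G)\\&\le|B|\ell H_1+\delta\log n+o(\ell)-I(Y_A;Y_B\mid U).\end{aligned}$$
Substitute these bounds into (7), and repeat the first one with $T_1$ and $T_2$ exchanged. By (1), we obtain
$$c+3\delta+o(1)\ge\max\left\{\begin{array}{l}\Delta_{|T_1|}+\beta\bigl[H_{|T|}-H_{|T_1|}-\tfrac1\ell H(Y_B\mid Y_A,U)\bigr],\\ \Delta_{|T_2|}+\beta\bigl[H_{|T|}-H_{|T_2|}-\tfrac1\ell H(Y_A\mid Y_B,U)\bigr],\\ \Delta_{|T|}+\tfrac\beta\ell I(Y_A;Y_B\mid U)\end{array}\right\}. \tag{9}$$

It remains to single-letterize. Let $\iota$ be independent and uniform on $[\ell]$, and put
$$\tilde{\mathsf Y}_T=Y_T(\iota),\qquad\tilde{\mathsf U}=\bigl(U,\iota,Y_T(1),\dots,Y_T(\iota-1)\bigr).$$
Note that $\tilde{\mathsf U}$ determines $\tilde{\mathsf Y}_C$. The chain rule gives
$$\tfrac1\ell H(Y_B\mid Y_A,U)\le H(\tilde{\mathsf Y}_B\mid\tilde{\mathsf Y}_{T_1},\tilde{\mathsf U}),$$
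and the same inequality holds with the two sides exchanged. Expanding the mutual information in both arguments and keeping only the diagonal terms gives
$$\tfrac1\ell I(Y_A;Y_B\mid U)\ge I(\tilde{\mathsf Y}_A;\tilde{\mathsf Y}_B\mid\tilde{\mathsf U},\tilde{\mathsf Y}_C).$$

Under $\mathbb P$, the letters of $Y_T$ are i.i.d. Hence the law of $\tilde{\mathsf Y}_T$ under $Q$ has divergence $O(1/\ell)$ from the law of $\mathsf Y_T$. Generate $\mathsf U$ from $\mathsf Y_T$ using the conditional law of $\tilde{\mathsf U}$ given $\tilde{\mathsf Y}_T$. By Pinsker's inequality, the two joint laws differ by $o(1)$ in total variation.

The conditional entropy of a variable on a fixed finite alphabet is continuous in total variation, uniformly in the alphabet of the conditioning variable [23]. Therefore (9) implies
$$c+3\delta+o(1)\ge\Theta(T_1,T_2,\mathsf U)\ge\kappa_k.$$
This contradicts the choice of $\delta$. ∎

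## V. Conclusion and Future Research

We determined the tradeoff between read length, accuracy and number of processors for fast parallel clustering at constant coverage. Statistical recoverability depends on where the sequence $\Delta_t$ drops below $1$. The computational cost depends on how high it rises before that, and on the tension between the tuples being merged.

Our converse hides a cluster among singleton reads. It would be interesting to extend it to coverage above $\log m$, where singletons disappear. It also remains open to find the exact cost of perfect clustering, and to prove a version of Corollary 3(iv) for sequential algorithms under a standard hardness assumption.

## Appendix A: Proof of Theorem 2(c)

### A. Choosing the Merges

Fix $c'\in(\kappa_k,c)$. For each $t<k^*$, consider the triples $(T_1,T_2,\mathsf U)$ for which $(T_1,T_2)$ crosses $t$ and $\Theta\le c'$. Choose one whose symmetric difference $T_1\triangle T_2$ is smallest. For this triple and $S\subseteq T$, put
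$$w:=\beta I(\mathsf U;\mathsf Y_T),\qquad\Lambda(S):=\Delta_{|S|}-\beta I(\mathsf U;\mathsf Y_S)=|S|(1-\beta H_1)+\beta H(\mathsf Y_S\mid\mathsf U).$$
The function $\Lambda$ is submodular, and the three terms of (2) are
$$w+\Lambda(T_1),\qquad w+\Lambda(T_2),\qquad w+\Lambda(T_1)+\Lambda(T_2)-\Lambda(C). \tag{10}$$
Let $\xi:=(\Lambda(T_2)-\Lambda(C))\vee0$.

**Lemma 6.** *If $C\subseteq S\subseteq T_2$, then $\Lambda(T_2)-\Lambda(S)\le\xi$.*

*Proof.* Otherwise, $C\subsetneq S\subsetneq T_2$ and $\Lambda(S)<\Lambda(T_2)$.

If $|T_1\cup S|>t$, replace the pair by $(T_1,S)$. The intersection is still $C$, and $w$ does not increase. So no term of (10) increases.

If $|T_1\cup S|\le t$, replace the pair by $(T_1\cup S,T_2)$, whose intersection is $S$. The second term of (10) is unchanged. By submodularity,
$$\Lambda(T_1\cup S)\le\Lambda(T_1)+\Lambda(S)-\Lambda(C),$$
so the new first and third terms are at most the old third term.

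In both cases the new pair crosses $t$ and has a smaller symmetric difference, a contradiction. ∎

### B. Counting Typical Tuples

Now choose a small $\delta>0$. Constants in $O(\delta)$ may depend on the triples above. Split $[\ell]$ into $D=\lceil1/\delta\rceil$ nearly equal segments.

A tuple of strings is *typical on a segment* if each of its sub-tuples has, on that segment, a joint type that is within $\ell^{-1/3}$ of the corresponding single-letter law and is supported on the support of that law. It is *typical* if this holds on every segment. Tables of size $n^{O(\delta)}$ decide typicality in $O(1)$ rounds. We use the standard estimates for typical sets [24].

Condition on the true partition. We may assume that every cluster has at most $\log n$ reads, since this fails with probability $o(1)$. Tuples of reads are ordered and have distinct members.

**Lemma 7.** *Let $\mathcal A$ be a fixed set of typical $f$-tuples of strings, where $f<k^*$. Within any fixed union of clusters, the expected number of tuples of reads with values in $\mathcal A$ is at most $|\mathcal A|\,n^{f(1-\beta H_1)+o(1)}$. For $f=k^*$, the same bound holds for the tuples that are not contained in one cluster.*

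*Proof.* At most $n^{r+o(1)}$ tuples meet $r$ clusters in $t_1,\dots,t_r$ reads. Each has its value in $\mathcal A$ with probability at most $|\mathcal A|\,n^{-\beta\sum_iH_{t_i}+o(1)}$. Since $t_i<k^*$,
$$1-\beta H_{t_i}=t_i(1-\beta H_1)+1-\Delta_{t_i}\le t_i(1-\beta H_1).$$
Sum these inequalities over $i$, and then add the contributions of the boundedly many patterns. ∎

In particular, for $t\le k^*$ the expected number of typical $t$-tuples of reads is at most $n^{(\Delta_t\vee1)+o(1)}$. Call a typical $k^*$-tuple *false* if it is not contained in one cluster. The expected number of false tuples is at most $n^{\Delta_{k^*}+o(1)}=o(n)$.

### C. The Algorithm

We construct arrays $\mathcal L_1,\dots,\mathcal L_{k^*}$. The array $\mathcal L_t$ has $n^{(\Delta_t\vee1)+\delta}$ cells, each of which is empty or holds the indices of a typical $t$-tuple of reads. All sizes are rounded up to powers of two. The array $\mathcal L_1$ holds all typical reads. Stage $t$ constructs $\mathcal L_{t+1}$ using the triple chosen for $t$.

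*Buckets.* We use a product codebook, as in [8], [9]. For each segment, draw $n^{(w+\delta)/D}$ words with i.i.d. letters distributed as $\mathsf U$. A *bucket* $u$ is a choice of one word for each segment.

For $i=1,2$, each segment, and each value of a $T_i$-tuple on that segment, a table lists the words that are jointly typical with that value. The list is truncated to its first
$$n^{(w-\beta I(\mathsf U;\mathsf Y_{T_i})+2\delta)/D}$$
entries. These tables have size $n^{O(\delta)}$. The *buckets of a tuple* are the elements of the product of its $D$ lists.

*Merging.* Run the following steps $\lceil\log n\rceil$ times in parallel, in separate parts of the memory.

1. Give each read an independent uniform color in $\{0\}\cup T$, as in color coding [25].
2. Consider each $\sigma\in\mathcal L_{|T_2|}$, indexed by $T_2$, in which $\sigma_j$ has color $j$ for all $j$. For each bucket $u$ of $\sigma$, draw a uniform $r\in[n^{\xi+\delta}]$ and write $\sigma$ at address $(u,\sigma_C,r)$.
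3. For each $\sigma'\in\mathcal L_{|T_1|}$, indexed by $T_1$, each bucket $u$ of $\sigma'$, and each $r\in[n^{\xi+\delta}]$, read address $(u,\sigma'_C,r)$. If a tuple is found, join it with $\sigma'$ to form a $T$-tuple. Keep its first $t+1$ entries if they are distinct and typical.

Then remove duplicates. Each processor holding a tuple writes its identifier at the address given by that tuple, and only the winner continues. Each winner writes its tuple into a uniformly random cell of $\mathcal L_{t+1}$.

*Output.* Flag every read that shares a tuple of $\mathcal L_{k^*}$ with a read of smaller index. Start from $\psi_j=j$. Each tuple of $\mathcal L_{k^*}$ that contains an unflagged read points all of its members to that read.

*Cost.* Step 2 uses $n^{w+\Lambda(T_2)+O(\delta)}$ processors, and step 3 uses $n^{w+\Lambda(T_1)+\xi+O(\delta)}$. By (10), both are at most $n^{c'+O(\delta)}$. Coloring and output use $n^{1+O(\delta)}$ processors. For small $\delta$ the total is below $n^c$, and the number of rounds is constant.

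### D. Correctness

Fix a cluster $K$ of any fixed size $k'\ge k$. We show by induction that, with probability $1-o(1)$, each $\mathcal L_t$ contains all $t$-tuples from $K$. For $t=1$ this is the law of large numbers.

For the induction step, fix a $(t+1)$-tuple from $K$ and extend it to a $T$-tuple $\sigma^*$ from $K$. The codebook rate exceeds $I(\mathsf U;\mathsf Y_T)$. By the covering lemma, with probability $1-o(1)$ each segment has a word that is jointly typical with the reads of $\sigma^*$. Let $u$ consist of the first such word on each segment.

On each segment, the expected number of words jointly typical with $\sigma^*_{T_i}$ is at most $n^{(w-\beta I(\mathsf U;\mathsf Y_{T_i})+\delta)/D+o(1)}$. By Markov's inequality, with probability $1-o(1)$ none of these lists is truncated. Then $u$ is a bucket of both $\sigma^*_{T_1}$ and $\sigma^*_{T_2}$.

With probability $1-o(1)$, some repetition gives color $j$ to $\sigma^*_j$ for every $j\in T$, and color $0$ to the rest of $K$. Consider the first such repetition. A *competitor* is a tuple $\sigma\ne\sigma^*_{T_2}$ that writes to an address beginning with $(u,\sigma^*_C)$.

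For a competitor, the set $S=\{j:\sigma_j=\sigma_j^*\}$ contains $C$. Because of the coloring, the remaining members of $\sigma$ lie outside $K$. Their values belong to a set of at most $n^{\beta H(\mathsf Y_{T_2}\mid\mathsf U,\mathsf Y_S)+o(1)}$ typical tuples. This set is determined by the codebook and the reads of $K$, and so it is independent of the reads outside $K$. By Lemmas 7 and 6, the expected number of competitors is at most
$$\sum_{C\subseteq S\subsetneq T_2}n^{\Lambda(T_2)-\Lambda(S)+o(1)}\le n^{\xi+o(1)}.$$

The probability that a competitor chooses the same $r$ as $\sigma^*_{T_2}$ is therefore at most $n^{-\delta+o(1)}$. If none does, step 3 finds $\sigma^*$. By the bound on the number of typical tuples, the final write into $\mathcal L_{t+1}$ also collides with probability at most $n^{-\delta+o(1)}$. A union bound over the boundedly many tuples from $K$ completes the induction.

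Suppose that all $k^*$-tuples from $K$ are listed and that no false tuple meets $K$. Then every read of $K$ points to $\min K$, and no other read points into $K$. So $K$ is recovered.

False tuples meet $o(n)$ clusters in expectation. Hence, for each fixed $k'\ge k$, an expected $o(n)$ clusters of size $k'$ are unrecovered. Finally, the expected fraction of reads in clusters larger than $k'$ tends to $\sum_{j>k'}\pi_j$, which is arbitrarily small for large $k'$. ∎

## Appendix B: Proofs of Theorem 2(a) and Corollary 3

*Proof of Theorem 2(a).* The reduction to one hidden cluster in Section IV-A applies to any clusterer. So let $K$ be a uniform $k$-subset of $[N]$, with i.i.d. reads outside it. Condition the reads of $K$ on (4), which changes their law by $o(1)$.

For a $k$-set $F$, let $\mathcal R_F$ be the likelihood ratio of this conditioned law against independent reads, evaluated at the reads in $F$. The posterior probability that $K=F$ is proportional to $\mathcal R_F$. The average $\binom Nk^{-1}\sum_F\mathcal R_F$ is the likelihood ratio of the whole input against i.i.d. reads. It is therefore below $n^{-\delta}$ with probability at most $n^{-\delta}$.

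If $|F\cap K|=s$, then averaging over the reads in $F\setminus K$ and using (4) gives
$$\mathbb E[\mathcal R_F\mid K]\le n^{s-\Delta_s+o(1)}.$$
There are $O(N^{k-s})$ such sets. By Markov's inequality, with probability $1-o(1)$ the posterior mass of the sets with $|F\cap K|\ge2$ is at most $n^{2\delta}\max_{2\le s\le k}n^{-\Delta_s}$. Since $k<k^*$, this is at most $n^{-1-\delta}$ for small $\delta$.

Call a pair *light* if its posterior probability of lying in $K$ is at most $n^{-1-\delta}$. We have shown that, with probability $1-o(1)$, every pair in $K$ is light. The clusterer outputs at most $N$ pairs within $[N]$, so the probability that a light output pair lies in $K$ is at most $n^{-\delta}$. Hence $K$ is linked with probability $o(1)$. ∎

*Proof of Corollary 3.* A pair that crosses $t$ has a side of size in $(t/2,t]$. Thus, for every $t<k^*$,
$$\kappa_k\ge\min_{t/2<s\le t}\Delta_s. \tag{11}$$

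(i) Apply (11) at a maximizer $t$ of $\Delta_t$. Concavity gives $\Delta_s\ge(s/t)\Delta_t$, which proves the lower bound.

For the upper bounds, take $T_1=[t]$ and $T_2=\{2,\dots,t+1\}$. A constant $\mathsf U$ gives
$$\Theta=\Delta_t\vee(2\Delta_t-\Delta_{t-1})\le\Delta_t+1.$$
The choice $\mathsf U=\mathsf X$ gives
$$\Theta=t(1-\beta I_1)+\beta I_{t+1}\le1+\beta H(\mathsf X\mid\mathsf Y_1).$$

(ii) The last bound tends to $H(\mathsf X)/I_1$. If this ratio is $1$, the claim follows from $\kappa_k\geq1$.

Otherwise, distinct rows imply $I_t\uparrow H(\mathsf X)>I_1$, and concavity gives $I_s>I_1$ for all $s\ge2$. As $\beta\downarrow1/I_1$, we have $\Delta_s\to I_s/I_1>1$ for each fixed $s\geq2$, so $k^*\to\infty$. By (11), $\liminf\kappa_k\ge I_{\lfloor t/2\rfloor}/I_1$ for every $t$. Let $t\to\infty$.

(iii) Up to symmetry, the only pair that crosses $1$ is $(\{1\},\{2\})$. Put $w=\beta I(\mathsf U;\mathsf Y_1,\mathsf Y_2)$ and $a_i=\beta I(\mathsf U;\mathsf Y_i)$. The terms of (2) are
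$$1+w-a_1,\qquad1+w-a_2,\qquad2+w-a_1-a_2.$$
Since $a_1+a_2\le(1+\rho)w$,
$$\Theta\ge\bigl(1+\tfrac{1-\rho}2w\bigr)\vee(2-\rho w)\ge\frac2{1+\rho}.$$

For the limit, take $\mathsf U$ whose ratio $1+\rho'$ is close to $1+\rho$. Symmetrize it by exchanging $\mathsf Y_1$ and $\mathsf Y_2$ according to a fair coin that is included in $\mathsf U$. Then erase it independently, with the probability that makes $w=2/(1+\rho')$. This is possible for large $\beta$. Now $a_1=a_2=1$ and $\Theta=2/(1+\rho')$. Also, $I_1>0$ implies $I(\mathsf Y_1;\mathsf Y_2)>0$. So $k^*=2$ for large $\beta$, and only $t=1$ appears in (3).

(iv) Let $\chi=q\mathbb 1\{\mathsf X=\mathsf X'\}-1$, where $\mathsf X'$ is an independent copy of $\mathsf X$. Bounding the divergence by the Rényi divergence of order two, and then applying Hoeffding's lemma, gives
$$tH_1-H_t\le\log\mathbb E(1+\varepsilon^2\chi)^t\le\log\mathbb Ee^{t\varepsilon^2\chi}\le q^2t^2\varepsilon^4/8.$$
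If $\kappa_k\le c$, then (i) gives $\Delta_t\le2c$ for all $t$. At $t=\lceil4c\rceil\le5c$ this implies $\beta q^2t^2\varepsilon^4/8\ge t/2$, which is the claimed bound. Finally, Pinsker's inequality gives $I_1\ge\varepsilon^2/2$. ∎

## Appendix C: Proof of Theorem 4

Consider the divergence between the law of $t$ outputs of one block of $L$ letters and the product of its marginals. By data processing, it is subadditive in $L$. Fekete's lemma then gives the limits $\Delta_t$. If $k^*<\infty$, concavity shows that for all large $L$ the marked channel has the same $k^*$ and satisfies the assumption of Theorem 2.

*Converses.* Marks can be inserted at given places, or removed, in $O(1)$ rounds using segment tables and shifts. So a clusterer for the unmarked channel is also one for every marked channel. Part (b) follows for $c<\limsup_L\kappa_k^{(L)}$. Part (a) follows as well, since its proof uses only that $\Delta_s^{(L)}>1$ for $2\le s\le k$.

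*Achievability.* A read has at most $(aL+1)^{\ell/L}=n^{\eta+o(1)}$ markings, where
$$\eta=\beta L^{-1}\log(aL+1).$$
We run the algorithm of Appendix A for the marked channel on all markings of all reads. Tuples still consist of distinct reads, and colors are assigned to reads. Constants in $O(\eta)$ below depend only on $k$.

Call a tuple $y$ of marked strings *admissible* if it is typical and
$$P(y'_S)\le n^{2k\eta}P(y_S)$$
for every sub-tuple $y_S$ and every other marking $y'_S$ of the same unmarked strings. Here $P$ is the law of marked reads of one source sequence. Admissibility can be tested in $O(1)$ rounds with $n^{O(\eta)}$ processors per tuple, because a log-probability is a sum of $D$ table entries. Rounding these entries affects only constant factors. We keep only admissible tuples in the arrays.

Let $\bar P(\bar y)$ be the probability of an unmarked tuple $\bar y$. A marking of $\bar y$ that violates the displayed inequality has probability below $n^{-2k\eta}\bar P(\bar y)$. Summing over markings and over $\bar y$ shows that true markings violate it with probability at most $n^{-k\eta+o(1)}$. So they are admissible with probability $1-o(1)$.

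Conversely, an admissible $y$ satisfies $\bar P(\bar y_S)\le n^{3k\eta+o(1)}P(y_S)$ for all $S$. Hence Lemma 7 holds for sets of admissible tuples, counted over all markings of the reads, with an extra factor $n^{O(\eta)}$.

In the count of competitors, define $S$ by equality of reads. The markings of these reads contribute one more factor $n^{O(\eta)}$. This also covers competitors that differ from the target only in their markings. After enlarging the arrays and the range of $r$ by $n^{O(\eta)}$, the induction of Appendix A applies to the true markings.

The expected number of false tuples is at most $n^{\Delta^{(L)}_{k^*}+O(\eta)}$, which is $o(n)$ for large $L$. Thus part (c) holds for $c>\kappa_k^{(L)}+O(\eta)$, and hence for $c>\liminf_L\kappa_k^{(L)}$.

Clusters of size $k$ have positive density, so the converse and the achievability statement cannot both apply to the same $c$. The upper and lower limits of $\kappa_k^{(L)}$ therefore coincide. ∎

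## Appendix D: A Simulation Lemma

The classical simulation of parallel machines by circuits [26] loses a polynomial factor. To preserve the exponent, we use hashing and combining on a butterfly network, in the spirit of [27], with a large radix.

**Lemma 8.** *Let $c\ge1$ and $\delta>0$. A machine as in Section II-C, with $n^c$ processors and $d\le\log n$ rounds, can be simulated by a random AND/OR/NOT circuit of depth $O(d)$ with at most $n^{c+\delta}$ wires. On every input, the simulation fails with probability $o(1)$.*

*Proof.* Hard-wire the tables and the random words. A formula of size $\operatorname{polylog}n$ can be balanced to depth $O(\log\log n)$. It can then be cut into $O(1)$ layers of pieces with at most $\sqrt{\log n}$ inputs each. Writing each piece in disjunctive normal form gives constant depth and size $n^{o(1)}$. This handles all local operations.

To simulate a round of reads, form a record (address, priority, value) for each initial word and each earlier write. Priorities are distinct, and reflect time and the conflict rule. Add each read request as a record with value zero and lower priority than all of these. There are at most $n^{c+o(1)}$ records. Each must learn the value of the highest-priority record with its address.

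Let $b$ be a power of two of order $n^{\delta/5}$. Let $E=O(1)$ be the least integer such that $b^E$ is at least the number of records. Number the records by strings $s\in[b]^E$. Hash addresses to $(h_0,\dots,h_E)\in[b]^{E+1}$ with an $r$-wise independent function, where $r=E+3$. A random polynomial over a binary field provides such a function, and it has formulas of size $\operatorname{polylog}n$.

In layer $i\in\{0,\dots,E\}$, record $s$ visits the switch
$$(h_0,\dots,h_i,s_{i+1},\dots,s_E).$$
Only $b^i$ records can visit a given switch of layer $i$, and each distinct address among them does so with probability $b^{-i-1}$. So $r$ distinct addresses visit it with probability at most $b^{-r}$. By a union bound, with probability $1-o(1)$ this happens at no switch in any round.

Each switch keeps the highest-priority record for each address that visits it. It selects these from the at most $rb$ records of its $b$ predecessors. Since $r$ is constant, comparing all pairs and extracting the survivors takes constant depth and $b^2n^{o(1)}$ wires.

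Records with the same address that meet follow the same path afterwards, and all of them meet by layer $E$. The answers return along the same paths, with each stored record looking up its address at the next switch.

Each round thus takes constant depth and at most $b^{E+3}n^{o(1)}\le n^{c+4\delta/5+o(1)}$ wires. One more round of reads produces the outputs. ∎

## References

[1] Y. Chachamovitz and N. Weinberger, "Error exponent bounds for optimal short-read clustering," arXiv:2606.21218, 2026.

[2] I. Shomorony and R. Heckel, "Information-theoretic foundations of DNA data storage," *Found. Trends Commun. Inf. Theory*, 2022.

[3] C. Rashtchian et al., "Clustering billions of reads for DNA data storage," *NeurIPS*, 2017.

[4] R. Wang and J. Hu, "Shared information governs multi-view planted matching," arXiv:2611.32892, 2026.

[5] B. Even, C. Giraud, and N. Verzelen, "Computation-information gap in high-dimensional clustering," *COLT*, 2024.

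[6] A. Carpentier and N. Verzelen, "Low-degree lower bounds for clustering in moderate dimension," arXiv:2602.23023, 2026.

[7] M. Dubiner, "Bucketing coding and information theory for the statistical high-dimensional nearest-neighbor problem," *IEEE Trans. Inf. Theory*, 2010.

[8] A. May and I. Ozerov, "On computing nearest neighbors with applications to decoding of binary linear codes," *EUROCRYPT*, 2015.

[9] A. Becker, L. Ducas, N. Gama, and T. Laarhoven, "New directions in nearest neighbor searching with applications to lattice sieving," *SODA*, 2016.

[10] R. O'Donnell, Y. Wu, and Y. Zhou, "Optimal lower bounds for locality-sensitive hashing (except when $q$ is tiny)," *ACM Trans. Comput. Theory*, 2014.

[11] B. Rossman, "On the constant-depth complexity of $k$-clique," *STOC*, 2008.

[12] Y. Li, A. Razborov, and B. Rossman, "On the $\mathrm{AC}^0$ complexity of subgraph isomorphism," *SIAM J. Comput.*, 2017.

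[13] G. Rosenthal, "Beating treewidth for average-case subgraph isomorphism," *IPEC*, 2019.

[14] H. Lin, "Fine-grained $\mathrm{AC}^0$ lower bounds for $k$-OV, $k$-XOR, and $k$-SUM via colored subgraph isomorphism," arXiv:2608.08578, 2026.

[15] N. Chukhin, "Exhaustive search is hard to beat in constant depth for hyperclique and orthogonal vectors," arXiv:2611.06231, 2026.

[16] "Average-case hardness of planted $k$-XOR and $k$-SUM in $\mathrm{AC}^0$ with applications to fine-grained cryptography," arXiv:2612.39335, 2026.

[17] V. M. Prabhakaran and M. M. Prabhakaran, "Assisted common information with an application to secure two-party sampling," *IEEE Trans. Inf. Theory*, 2014.

[18] G. Valiant, "Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem," *J. ACM*, 2015.

[19] J. Alman, "An illuminating algorithm for the light bulb problem," *SOSA*, 2019.

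[20] C. Nair, "Equivalent formulations of hypercontractivity using information measures," *Int. Zurich Seminar on Communications*, 2014.

[21] P. Harsha, T. Molli, and A. Shankar, "Criticality of $\mathrm{AC}^0$-formulae," *CCC*, 2023; arXiv:2212.08397.

[22] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," *IEEE Trans. Inf. Theory*, 2020.

[23] R. Alicki and M. Fannes, "Continuity of quantum conditional information," *J. Phys. A*, 2004.

[24] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge Univ. Press, 2011.

[25] N. Alon, R. Yuster, and U. Zwick, "Color-coding," *J. ACM*, 1995.

[26] L. Stockmeyer and U. Vishkin, "Simulation of parallel random access machines by circuits," *SIAM J. Comput.*, 1984.

[27] A. G. Ranade, "How to emulate shared memory," *J. Comput. Syst. Sci.*, 1991.
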